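# Conflict-free causal structure from autonomous mechanisms of positive discrete distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

V-structures collected around a disease node can contradict each other. The usual guarantee that causal directions fit together assumes that the whole gene network is a faithful acyclic graph. We prove such a guarantee without assuming any graph. Take any nonempty family of strictly positive distributions on finitely many finite-state variables. Call a conditional table autonomous if replacing it by any positive table never leaves the family. We show that every variable with an autonomous parent set has a least one, and that these least sets form an acyclic graph. We characterize exactly which systems of autonomous parent sets occur, and we compute in polynomial time which mechanisms a given list implies. Every list, even a cyclic one, generates an acyclic factorization model from the uniform distribution. We then consider a disease with observed direct causes and a random conditional table of bounded density, in an otherwise arbitrary positive network. One procedure controls false discoveries at every sample size, on average over that table, and reports the least parent set with high probability in the limit. For rationally parametrized networks whose parameters have a density, no procedure with a sufficiently small error level can reliably report more.

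*Keywords:* Causal gene; V-structure; Autonomy; Essential graph; Causality

## 1. Introduction

Expression data show which genes vary with a disease, but a therapy needs the genes that drive it. Cai, Zhang, and Hao (2013) search for these genes by collecting V-structures near the disease node. They observe that V-structures often conflict, by orienting one edge in both directions. Their remedy is to keep a conflict-free subset of maximum significance, which leads to an NP-hard problem.

Behind this remedy lies a basic question: when do local causal claims fit into one causal structure? Existing answers have two drawbacks. Firstly, the classical theory obtains consistency by assuming one acyclic graph to which the whole distribution is faithful. This is a strong demand on thousands of genes, and near violations are common (Uhler, Raskutti, Bühlmann, & Yu, 2013). Secondly, statistical significance cannot replace that assumption. A V-structure can hold exactly, for almost every disease mechanism, and still point the wrong way (Section 5.3).

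We start from what a local causal claim says. If $S$ is the set of direct causes of $v$, then the conditional table of $v$ given $S$ can be changed on its own. We call this mechanism *autonomous* in a family of distributions if every such change stays in the family. The definition mentions no graph, ordering or independence. It appears to allow unrelated parent sets for one variable, and cycles of indispensable parents. Neither can occur.

All our results concern strictly positive distributions of finitely many finite-state variables.

1. In every nonempty family, the autonomous parent sets of a variable are closed under intersection. If there are any, there is a least one, the *core* (Theorem 1).
2. No cycle of autonomous mechanisms passes through a core parent. In particular, cores never conflict (Theorem 2).
3. The systems of autonomous parent sets that occur are exactly those given by certain chain graphs with a simplicial complex on each component (Theorem 3). This is our main result. It extends the theory of essential graphs from Bayesian network models to arbitrary families.
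4. The mechanisms implied by a given list can be computed in polynomial time. Starting from the uniform distribution, the list generates exactly an acyclic factorization model (Theorem 4).
5. Suppose the direct causes of the disease are observed and its table is random with bounded density. Then its core can be found asymptotically, with finite-sample error control averaged over that table, whatever the rest of the network is (Theorem 5). For rationally parametrized networks whose parameters have a density, the core is the limit of what can be found with such control (Theorem 6).

Section 2 reviews related work and Section 3 gives the definitions. Section 4 contains the theorems and algorithms, Section 5 gives examples, and Section 6 concludes.

## 2. Related work

Conflict resolution is the practical background of this work. Conflicting orientations have been marked as ambiguous (Ramsey, Spirtes, & Zhang, 2006) or removed by weighted optimization (Cai et al., 2013; Hyttinen, Eberhardt, & Järvisalo, 2014). Recent papers study unreliable independence oracles (Harviainen, Parviainen, & Sharma, 2026) and error control under weakened faithfulness (Jahn, Chandrasekaran, Eberhardt, & Schulman, 2026). Lin and Zhang (2020) determine which modes of convergence remain possible without faithfulness. All of these presuppose an underlying graph.

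The closest mathematical results describe Markov equivalence of directed acyclic graphs (DAGs). Verma and Pearl (1990) characterized it by V-structures, and Chickering (1995) by covered edge reversals. Andersson, Madigan, and Perlman (1997) showed that the essential graph of an equivalence class has no partially directed cycles. Its components are chordal, the vertices of a component share their parents, and its arrows are protected. Studený (2004) constructs this graph by merging components, an operation related to step 2 of our Algorithm 1. Maathuis, Kalisch, and Bühlmann (2009) read the possible parent sets from it. We derive acyclicity, shared parents and a form of protection without a DAG. Chordality does not survive.

Autonomy itself is an old idea. It appears as a cut in statistics (Barndorff-Nielsen, 1978), within exogeneity in econometrics (Engle, Hendry, & Richard, 1983), and as modularity in philosophy, where Hausman and Woodward (1999) use it to argue for the causal Markov condition. Janzing and Garrido Mejia (2022) define a causal DAG through actions that change one of its conditionals at a time. Richardson, Peters, and Halpern (2025) study a different notion, based on independent noise terms, which permits cycles. Our replacement operation is a step of conditional iterative proportional fitting (Cramer, 2000). We know of no earlier classification of the mechanisms that can be autonomous together.

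For a single distribution, our criterion is an algebraic version of stability (Pearl, 2009) and of independence of conditionals (Lemeire & Janzing, 2013). Its almost sure validity uses the polynomial argument of Meek (1995). Reporting the intersection of all unrejected parent sets follows Peters, Bühlmann, and Meinshausen (2016). Our error bound averages over one table, so it does not contradict the worst-case impossibility result of Robins, Scheines, Spirtes, and Wasserman (2003).

## 3. Preliminaries

Let $V$ be a finite set of variables, such as the genes together with the disease state $y$. Each variable $X_v$ has finitely many states, including $0$ and $1$. Let $\Delta$ be the set of strictly positive joint distributions. We write $x_S$ for a configuration of $S\subseteq V$, and we omit braces around single variables.

A *mechanism* is a pair $(B\mid S)$ of disjoint subsets of $V$ with $B\neq\emptyset$. A *table* for it is a strictly positive conditional distribution $K(x_B\mid x_S)$. *Replacing* the mechanism in $p\in\Delta$ by $K$ gives

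$$p^K(x)=p(x)\,\frac{K(x_B\mid x_S)}{p(x_B\mid x_S)}. \tag{1}$$

This keeps the law of $X_S$, and the law of the remaining variables given $X_{B\cup S}$.

**Definition 1 (Autonomy).** Let $\mathcal M\subseteq\Delta$ be nonempty. The mechanism $(B\mid S)$ is *autonomous* in $\mathcal M$ if $p^K\in\mathcal M$ for every $p\in\mathcal M$ and every table $K$. We write $\mathcal A(v)$ for the collection of sets $S$ such that $(v\mid S)$ is autonomous. We write $u\Rightarrow v$ if $u$ belongs to some member of $\mathcal A(v)$.

No regularity is required of $\mathcal M$. It may be a statistical model, or the set of all distributions that a system can take across environments.

**Lemma 1.** *In any nonempty family $\mathcal M\subseteq\Delta$:*

*(a) If $(B\mid S)$ is autonomous, so is every mechanism $(B'\mid S')$ with $S\subseteq S'$ and $B'\cup S'\subseteq B\cup S$.*

*(b) If $(B\mid S)$ and $(B'\mid B\cup S)$ are autonomous, so is $(B\cup B'\mid S)$.*

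*(c) If $u\Rightarrow v$, then no statement $X_u\perp X_v\mid X_Z$ with $Z\subseteq V\setminus\{u,v\}$ holds throughout $\mathcal M$.*

**Proof.** (a) A replacement of $(B'\mid S')$ multiplies $p$ by a function of $x_{B\cup S}$ and keeps the law of $X_S$. It is therefore a replacement of $(B\mid S)$.

(b) Factor the new table by the chain rule and replace the two factors in turn.

(c) Let $u\in S\in\mathcal A(v)$ and $p\in\mathcal M$. Let $K$ tend to the rule that sets $X_v=1$ when $X_u=1$ and $X_v=0$ otherwise. For every $x_Z$, the limit of $p^K$ gives positive mass to $(X_u,X_v)=(1,1)$ and $(0,0)$, and no mass to $(1,0)$. Independence thus fails for $K$ near the limit. ∎

We use two published results.

**Orbit theorem** (Nagano, 1966; Sussmann, 1973). *Let $\mathcal F$ be a set of complete real-analytic vector fields on a real-analytic manifold. The orbit of a point is the set reached from it by finitely many flows of members of $\mathcal F$. The orbits partition the manifold. Each is a connected, injectively immersed analytic submanifold to which every member of $\mathcal F$ is tangent.*

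**Remez inequality** (Brudnyi & Ganzburg, 1973). *Let $g$ be a real polynomial of degree at most $d$ on a convex body $\mathcal K\subset\mathbb R^D$. If $E\subseteq\mathcal K$ has relative volume $\lambda>0$, then $\sup_{\mathcal K}|g|\le(4D/\lambda)^d\sup_E|g|$.*

## 4. Combinatorial structure and algorithms

### 4.1. Competing parent sets

The idea is that two replacements need not commute. When they do not, alternating them produces changes that neither makes alone.

Represent a tangent vector of $\Delta$ at $p$ by the velocity of $\log p$. This is a function $\xi(x)$ with $E_p\xi=0$. For a function $h$ of $x_{B\cup S}$, the analytic vector field $h-E_p[h\mid X_S]$ has the complete flow

$$p\mapsto \frac{p\,e^{th}}{E_p[e^{th}\mid X_S]}. \tag{2}$$

Every step of this flow is a replacement of $(B\mid S)$. Conversely, $p^K$ is reached from $p$ at $t=1$ with $h=\log K-\log p(x_B\mid x_S)$.

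Fix a nonempty $\mathcal M\subseteq\Delta$. Let $\mathcal F$ consist of these fields, defined on all of $\Delta$, for all mechanisms that are autonomous in $\mathcal M$. Then $\mathcal M$ is a union of orbits of $\mathcal F$.

Take $S\in\mathcal A(v)$ and $S'\in\mathcal A(u)$, where $u=v$ is allowed. For a configuration $x$ of $S\cup S'$, define

$$m_x(p)=E_p\Big[\big(\mathbf 1_{X_v=1}-p(X_v=1\mid X_S)\big)\big(\mathbf 1_{X_u=1}-p(X_u=1\mid X_{S'})\big)\,\Big|\,X_{S\cup S'}=x\Big].$$

**Lemma 2.** *Suppose that no $m_x$ vanishes identically on any orbit of $\mathcal F$ in $\Delta$. Put $I=S\cap S'$. Then $((S\cup v)\setminus I\mid I)$ is autonomous.*

**Proof.** Consider fields $\xi=h-E_p[h\mid X_S]$ and $\eta=h'-E_p[h'\mid X_{S'}]$. The derivative of $E_p[h\mid X_S]$ in the direction $\eta$ is $\mathrm{Cov}_p(h,\eta\mid X_S)=E_p[\xi\eta\mid X_S]$. In the coordinates $\log p$, the Lie bracket is therefore

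$$[\xi,\eta]=E_p[\xi\eta\mid X_S]-E_p[\xi\eta\mid X_{S'}].$$

Let $x$ have restrictions $s$ to $S$ and $s'$ to $S'$. Take $h=\mathbf 1_{X_S=s,\,X_v=1}$ and $h'=\mathbf 1_{X_{S'}=s',\,X_u=1}$, so that $\xi,\eta\in\mathcal F$. The product $\xi\eta$ vanishes outside $\{X_{S\cup S'}=x\}$ and has mean $p(x)m_x(p)$. Hence

$$[\xi,\eta]=p(x)\,m_x(p)\,(\alpha_s-\alpha'_{s'}),\qquad \alpha_s=\frac{\mathbf 1_{X_S=s}}{p(s)},\quad \alpha'_{s'}=\frac{\mathbf 1_{X_{S'}=s'}}{p(s')}. \tag{3}$$

Let $O$ be an orbit, and let $p\in O$ be a point where every $m_x$ is nonzero. Brackets of fields tangent to $O$ are tangent to $O$. By (3), the tangent space $T_pO$ contains $\alpha_s-\alpha'_{s'}$ whenever $s$ and $s'$ agree on $I$. Subtracting two such vectors shows that it contains $\alpha_s-\alpha_{\tilde s}$ whenever $s$ and $\tilde s$ agree on $I$.

A function $g(x_S)$ with $E_p[g\mid X_I]=0$ equals $\sum_s p(s)g(s)\alpha_s$. The coefficients sum to zero over the $s$ with any given restriction to $I$. So $g\in T_pO$. For every function $h$ of $x_{S\cup v}$, it follows that

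$$W_h:=h-E_p[h\mid X_I]=\big(h-E_p[h\mid X_S]\big)+\big(E_p[h\mid X_S]-E_p[h\mid X_I]\big)\in T_pO.$$

The finitely many functions $m_x$ are analytic and not identically zero on the connected manifold $O$. The points where all of them are nonzero are therefore dense in $O$. By continuity, $W_h$ is tangent to $O$ everywhere.

Thus $W_h$ restricts to a smooth vector field on every orbit in $\Delta$. By uniqueness of integral curves, an integral curve of $W_h$ stays in one orbit near each time. Since $\mathbb R$ is connected, it stays in one orbit for all time. So the flow of $W_h$ preserves $\mathcal M$, and by (2) these flows give all the required replacements. ∎

**Theorem 1.** *Let $\mathcal M\subseteq\Delta$ be nonempty and $\mathcal A(v)\ne\emptyset$. Then $\mathcal A(v)$ is closed under intersection, and so has a least member $\operatorname{core}(v)$. For every $S\in\mathcal A(v)$, the joint mechanism*

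$$\big((S\cup v)\setminus\operatorname{core}(v)\ \big|\ \operatorname{core}(v)\big)$$

*is autonomous.*

**Proof.** Let $S,S'\in\mathcal A(v)$. We check the hypothesis of Lemma 2 with $u=v$. Starting from any point of $\Delta$, replace $(v\mid S)$ by the table that gives state $1$ probability $\varepsilon$ and divides the rest equally. The result lies in the same orbit.

Let $\pi$, $\mu$ and $\mu'$ be the new probabilities of $X_v=1$ given $x$, $x_S$ and $x_{S'}$. By (1) and positivity, $\pi=\varepsilon w_x+O(\varepsilon^2)$ with $w_x>0$. Also $\mu=\varepsilon$, and $\mu'=O(\varepsilon)$ because it is an average of values of $\pi$. Therefore

$$m_x=\pi(1-\mu-\mu')+\mu\mu'=\varepsilon w_x+O(\varepsilon^2),$$

which is nonzero for small $\varepsilon$. Lemmas 2 and 1(a) give $S\cap S'\in\mathcal A(v)$. Taking $S'=\operatorname{core}(v)$ in Lemma 2 gives the last claim. ∎

So a parent can be dropped only if it can be changed jointly with $v$, and then the edge between them can be reversed.

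### 4.2. Conflicts between mechanisms

An arrow $u\to v$ with $u\in\operatorname{core}(v)$ is common to all autonomous mechanisms of $v$. A *conflict* is such an arrow together with a path $v\Rightarrow\cdots\Rightarrow u$. A path of length one gives the reversed edge considered by Cai et al. (2013).

**Theorem 2.** *Let $\mathcal M\subseteq\Delta$ be nonempty.*

*(a) If $u\in\operatorname{core}(v)$, there is no path $v\Rightarrow\cdots\Rightarrow u$.*

*(b) If $u\Rightarrow v$ and $u\notin\operatorname{core}(v)$, then $v\Rightarrow u$ and $\operatorname{core}(u)=\operatorname{core}(v)$.*

**Proof.** (a) Among all conflicts, take one with a shortest path

$$v=v_1\Rightarrow v_2\Rightarrow\cdots\Rightarrow v_k\Rightarrow u,\qquad k\ge1.$$

Its vertices are distinct. Put $S=\operatorname{core}(v)$. Choose $S'\in\mathcal A(u)$ containing $v_k$, and for $2\le j\le k$ choose $S_j\in\mathcal A(v_j)$ containing $v_{j-1}$. By minimality, $S$ contains no $v_j$, and $S'$ contains no $v_j$ with $j<k$.

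It suffices to check the hypothesis of Lemma 2. That lemma and Lemma 1(a) then give $S\cap S'\in\mathcal A(v)$. This set omits $u$, contradicting $u\in\operatorname{core}(v)$.

Fix an orbit $O$ and a configuration $x$ of $S\cup S'$. Since $u\in S$, the second factor in $m_x$ is constant given $x$, and it is nonzero by positivity. So we need a point $p\in O$ with

$$p(X_v=1\mid x)\ne p(X_v=1\mid x_S). \tag{4}$$

If $k=1$, then $v\in S'$. The left side is $0$ or $1$, and (4) holds everywhere.

Let $k\ge2$. We copy the event $X_v=1$ along the path. For $2\le j<k$, let $\phi_j$ send state $1$ of $v_{j-1}$ to state $1$ of $v_j$, and every other state to $0$. Let $\phi_k$ send state $1$ of $v_{k-1}$ to $x_{v_k}$, and every other state to one fixed state different from $x_{v_k}$. We claim that, for $1\le j\le k$, some limit $q_j$ of points of $O$ has support exactly

$$\{z:\ z_{v_i}=\phi_i(z_{v_{i-1}})\text{ for }2\le i\le j\}.$$

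Any point of $O$ serves as $q_1$. Suppose $p_n\in O$ tend to $q_{j-1}$. Choose tables $K_n$ for $(v_j\mid S_j)$ tending to the rule $z_{v_j}=\phi_j(z_{v_{j-1}})$. Then $p_n^{K_n}\in O$, and

$$p_n^{K_n}(z)=p_n(z_{S_j})\,K_n(z_{v_j}\mid z_{S_j})\,p_n(z\mid z_{S_j},z_{v_j}).$$

If $q_{j-1}(z_{S_j})=0$, this tends to zero, and $q_{j-1}(z)=0$ too. Otherwise $q_{j-1}(z_{S_j},z_{v_j})>0$, because the support of $q_{j-1}$ does not restrict the coordinate $v_j$. All three factors then converge. The limit is positive exactly when $q_{j-1}(z)>0$ and $z_{v_j}=\phi_j(z_{v_{j-1}})$. This proves the claim.

Among $v_1,\dots,v_k$, the set $S\cup S'$ contains only $v_k$. Under $q_k$, the event $X_{S\cup S'}=x$ therefore has positive probability, and it forces $X_v=1$. The set $S$ contains no $v_j$, so the event $\{X_S=x_S,\ X_v=0\}$ also has positive probability. Thus (4) holds at $q_k$, and hence at nearby points of $O$.

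(b) Put $Q=\operatorname{core}(v)$. By Theorem 1 and Lemma 1(a), both $Q$ and $Q\cup v$ belong to $\mathcal A(u)$. So $v\Rightarrow u$ and $\operatorname{core}(u)\subseteq Q$. In particular $v\notin\operatorname{core}(u)$. Exchanging $u$ and $v$ gives the reverse inclusion. ∎

### 4.3. Combining mechanisms

We can now describe every system of autonomous parent sets. A *simplicial complex on $C$* is a collection of subsets of $C$ that is closed under taking subsets and contains all singletons. It is *connected* if its two-element members form a connected graph on $C$.

**Definition 2 (Causal pattern).** Consider the following data:

- disjoint nonempty *components* $C_1,\dots,C_r\subseteq V$, with remainder $C_0$;
- for each $i\ge1$, a set $Q_i\subseteq C_0\cup\dots\cup C_{i-1}$;
- for each $i\ge1$, a connected simplicial complex $\Gamma_i$ on $C_i$.

For $v\in C_i$ with $i\ge1$, the sets *listed for $v$* are the sets $Q_i\cup B$ with $v\notin B$ and $B\cup v\in\Gamma_i$. Nothing is listed for $v\in C_0$. The data form a *causal pattern* if the following *protection condition* holds: for no $i$ and $u\in Q_i$ is $Q_i\setminus u$ listed for $u$.

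The graph of a pattern has an arrow from each member of $Q_i$ to each member of $C_i$, and an undirected edge for each pair in $\Gamma_i$. The *model* $\mathcal H(\Pi)$ of a pattern $\Pi$ consists of the distributions

$$p(x)=p_0(x_{C_0})\prod_{i=1}^r p_i(x_{C_i}\mid x_{Q_i}),\qquad \log p_i(x_{C_i}\mid x_{Q_i})=\sum_{B\in\Gamma_i}h_{i,B}(x_B,x_{Q_i}). \tag{5}$$

Here $p_0$ is uniform, the functions $h_{i,B}$ with $B\ne\emptyset$ are arbitrary, and $h_{i,\emptyset}$ normalizes $p_i$.

**Theorem 3.** *(a) For every nonempty $\mathcal M\subseteq\Delta$, there is a causal pattern that lists exactly $\mathcal A(v)$ for each $v$.*

*(b) Every causal pattern $\Pi$ arises in this way, from $\mathcal M=\mathcal H(\Pi)$.*

**Proof.** (a) Put $C_0=\{v:\mathcal A(v)=\emptyset\}$. Let $C_1,\dots,C_r$ be the strongly connected classes of $\Rightarrow$ on the other variables, in topological order.

A relation $u\Rightarrow v$ inside $C_i$ lies on a cycle, so $u\notin\operatorname{core}(v)$ by Theorem 2(a). By Theorem 2(b), all members of $C_i$ have the same core $Q_i$. This set is disjoint from $C_i$, and its members point into $C_i$. Hence $Q_i\subseteq C_0\cup\dots\cup C_{i-1}$.

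Let $\Gamma_i$ consist of $\emptyset$ and all $B\subseteq C_i$ for which $(B\mid Q_i)$ is autonomous. By Lemma 1(a), this is a simplicial complex on $C_i$, and every set listed for $v$ belongs to $\mathcal A(v)$.

Conversely, let $v\in C_i$ and $S\in\mathcal A(v)$. Theorem 2(b) gives $S\setminus Q_i\subseteq C_i$, and Theorem 1 gives $(S\cup v)\setminus Q_i\in\Gamma_i$. So $S$ is listed for $v$. In particular, each relation $u\Rightarrow v$ inside $C_i$ gives a pair in $\Gamma_i$, so $\Gamma_i$ is connected.

Finally, suppose $u\in Q_i$ and $Q_i\setminus u\in\mathcal A(u)$. For $v\in C_i$, Lemma 1(b) makes $(\{u,v\}\mid Q_i\setminus u)$ autonomous. Then $Q_i\setminus u\in\mathcal A(v)$, contradicting $Q_i=\operatorname{core}(v)$. This proves protection.

(b) In (5), $p_i$ is the law of $X_{C_i}$ given $X_{C_0\cup\dots\cup C_{i-1}}$. For nonempty $B\in\Gamma_i$, replacing $(B\mid Q_i)$ multiplies $p_i$ by a function of $(x_B,x_{Q_i})$ and keeps it normalized. So all listed sets are autonomous. A variable $v\in C_0$ is uniform throughout $\mathcal H(\Pi)$, while a constant non-uniform table would change its law. So $\mathcal A(v)=\emptyset$.

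To exclude unlisted sets, we use the following claim.

*If $(B\mid Q_j)$ is autonomous and $j$ is the largest index with $B\cap C_j\ne\emptyset$, then $B\in\Gamma_j$.*

Take $u\in B\cap C_j$. Any $w\in B\setminus C_j$ would satisfy both $w\Rightarrow u$ and $X_w\perp X_u\mid X_{Q_j}$ throughout $\mathcal H(\Pi)$. This contradicts Lemma 1(c), so $B\subseteq C_j$. If $B\notin\Gamma_j$, then every member of $\Gamma_j$ misses some element of $B$. Hence

$$\sum_{x_B\in\{0,1\}^B}(-1)^{\sum_{w\in B}x_w}\log p(x_B,0_{C_j\setminus B}\mid x_{Q_j})=0$$

throughout $\mathcal H(\Pi)$. The flow (2) with $S=Q_j$ and $h=\mathbf 1_{X_B=(1,\dots,1)}$ changes this sum by $\pm t$. This contradicts autonomy and proves the claim.

Next we show by induction on $i$ that $\operatorname{core}(v)=Q_i$ for $v\in C_i$. We know that $Q_i\in\mathcal A(v)$. Suppose $B=Q_i\setminus\operatorname{core}(v)$ is nonempty. By Theorem 1 and Lemma 1(a), $(B\mid\operatorname{core}(v))$ is autonomous, so $B$ avoids $C_0$. Choose $u\in B\cap C_j$ with $j$ largest. Then $j<i$, and Theorem 2(b) and induction give $\operatorname{core}(v)=\operatorname{core}(u)=Q_j$. The claim gives $B\in\Gamma_j$. So $Q_i\setminus u=Q_j\cup(B\setminus u)$ is listed for $u$, contradicting protection.

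Now let $v\in C_i$ and $S\in\mathcal A(v)$, and put $B=(S\cup v)\setminus Q_i$. The mechanism $(B\mid Q_i)$ is autonomous by Theorem 1, and every member of $B$ has core $Q_i$ by Theorem 2(b). The last component $C_j$ meeting $B$ therefore has $Q_j=Q_i$. The claim gives $B\in\Gamma_j$. Since $v\in B$, we have $j=i$, and $S$ is listed for $v$. ∎

Suppose now that we are given a list of proposed mechanisms, for example one mechanism $(v\mid a,b)$ for each V-structure $a\to v\leftarrow b$. The list may contain reversed edges and cycles. Algorithm 1 computes what follows if all its members are autonomous.

**Algorithm 1: Combining mechanisms**

*Input:* a list $L$ of mechanisms $(v_1\mid S_1),\dots,(v_N\mid S_N)$.

Set $T_i=S_i\cup v_i$ and $R_i=S_i$. At each stage, put $B_i=T_i\setminus R_i$. Let $D$ be the digraph with an arc from $u$ to $v\ne u$ whenever $u\in T_i$ and $v\in B_i$ for some $i$. Each $B_i$ lies in one strongly connected class of $D$. Repeat while either step shrinks some $R_i$:

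1. If $B_i$ and $B_j$ lie in the same class, set $R_i\leftarrow R_i\cap R_j$.
2. If $R_j\subseteq R_i\subseteq T_j$, set $R_i\leftarrow R_j$.

*Output:* one component for each class that contains some $B_i$. Its set $Q$ is the common value of the corresponding $R_i$. Its complex consists of all subsets of the corresponding $B_i$.

**Theorem 4.** *Algorithm 1 runs in time polynomial in $N$ and $|V|$ and outputs a causal pattern $\Pi$. Moreover:*

*(a) A mechanism $(v\mid S)$ is autonomous in every nonempty $\mathcal M\subseteq\Delta$ in which all of $L$ is autonomous if and only if $\Pi$ lists $S$ for $v$.*

*(b) The distributions obtained from the uniform distribution by finitely many replacements of mechanisms in $L$ are exactly those in $\mathcal H(\Pi)$.*

**Proof.** At most $N|V|$ shrinking steps occur, and each is found in polynomial time.

Consider an output class $C$. It is the union of the sets $B_i$ that it contains. Since step 1 no longer applies, their sets $R_i$ equal one set $Q$, which is disjoint from $C$. The members of $Q$ have arcs into $C$, so a topological order of the classes meets Definition 2. Every arc inside $C$ lies within some $B_i$, so the complex is connected. If $u\in R_i$ and $R_i\setminus u$ were listed for $u$, some $j$ would satisfy $R_j\subsetneq R_i\subseteq T_j$, and step 2 would apply. Hence $\Pi$ is a causal pattern. It lists $S_i=R_i\cup(B_i\setminus v_i)$ for $v_i$.

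Let all of $L$ be autonomous in $\mathcal M$. We show that every $(B_i\mid R_i)$ stays autonomous during the run. While this holds, each arc of $D$ is a relation $\Rightarrow$. In step 1, all members of $B_i\cup B_j$ therefore share one core by Theorem 2, and this core lies in $R_i\cap R_j$. Theorem 1 applied to $S_i\in\mathcal A(v_i)$, followed by Lemma 1(a), justifies the step. In step 2, $(R_i\setminus R_j\mid R_j)$ is autonomous by Lemma 1(a), and Lemma 1(b) justifies the step.

So every listed set is autonomous in $\mathcal M$. By Theorem 3(b), no other set is autonomous in $\mathcal H(\Pi)$, where all of $L$ is autonomous. This proves (a).

Let $\mathcal M$ be the set of distributions obtained in (b). It is contained in $\mathcal H(\Pi)$, which contains the uniform distribution and is preserved by $L$. All of $L$ is autonomous in $\mathcal M$, so every final $(B_i\mid R_i)$ is autonomous there. Start from the uniform distribution and apply (2) at $t=1$ once for each term of (5) with $B\neq\emptyset$, conditioning on the set $Q$ of its component. Each application adds that term to its factor and renormalizes the factor. This reaches any member of $\mathcal H(\Pi)$ without leaving $\mathcal M$. ∎

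### 4.4. Gene identification

An observational study provides one distribution rather than a family. We obtain a family from the equations that this distribution satisfies.

**Definition 3 (Constraint).** A *constraint* of $p\in\Delta$ is a polynomial in the joint probabilities that has rational coefficients and vanishes at $p$. Let $\mathcal M(p)$ be the set of distributions in $\Delta$ that satisfy every constraint of $p$.

Each conditional independence is a set of quadratic constraints, so the independence in a V-structure is a special case.

Let the disease $y$ have observed direct causes $P$ and table $K$. Then

$$p(x)=K(x_y\mid x_P)\,b(x), \tag{6}$$

where the *background* $b$ is the law of $X_P$ times the law of the remaining variables given $X_{P\cup y}$. We allow any positive background. It may come from a dense network with hidden variables and exactly cancelling pathways. We assume only that $K$ is drawn from a density once $b$ is fixed.

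**Lemma 3.** *(a) A mechanism is autonomous in $\mathcal M(p)$ if and only if every constraint of $p$ vanishes at $p^K$ for every table $K$ of that mechanism.*

*(b) For every background and almost every $K$ in (6), $(y\mid P)$ is autonomous in $\mathcal M(p)$.*

**Proof.** (a) Necessity holds because $p\in\mathcal M(p)$. For sufficiency, fix a constraint $f$ and a table $K$ with rational entries. The map $q\mapsto f(q^K)$ is a quotient of polynomials with rational coefficients, with denominator positive on $\Delta$. It vanishes at $p$, so its numerator is a constraint and vanishes on $\mathcal M(p)$. Continuity extends this to all tables.

(b) There are countably many polynomials $f$ with rational coefficients. For each, the polynomial $K\mapsto f(Kb)$ vanishes either identically or on a null set. Outside the union of these null sets, (a) applies. ∎

Write $\kappa(p)$ for the core of $y$ in $\mathcal M(p)$. It depends only on the observed distribution, and almost surely $\kappa(p)\subseteq P$. By Theorem 2, the cores of different targets never conflict, whatever $p\in\Delta$ is.

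When $P\in\mathcal A(y)$, Theorem 1 and Lemma 1 give an exact criterion. *A cause $u\in P$ lies outside $\kappa(p)$ if and only if $(u\mid P\setminus u)$ is autonomous.* This yields counterparts of the two kinds of causal node in Cai et al. (2013).

**Explicit causal nodes.** If $u\in P$ is independent of another member of $P$ given some set, then $u\in\kappa(p)$ by Lemma 1(c).

**Implicit causal nodes.** Let $P=\{u\}$, and let two other variables be independent given $Z$ but dependent given $Z\cup u$. Conditioning on $X_u$ is a limit of replacements of $(u\mid\emptyset)$. Some replacement therefore destroys the independence, and $u\in\kappa(p)$.

To work with samples we need a significance measure. Enumerate the nonconstant polynomials with rational coefficients as $f_1,f_2,\dots$, with degrees $d_i$. Let $D_S$ be the dimension of the set of tables for $(y\mid S)$, and let $\mu_S$ be the uniform probability measure on that set. Define

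$$\operatorname{Sig}_i(q,S)=4D_S\left(\frac{|f_i(q)|}{\sup_K|f_i(q^K)|}\right)^{1/d_i}, \tag{7}$$

where $K$ ranges over those tables, and the value is $+\infty$ if the supremum is zero. A small value means that $q$ nearly satisfies an equation that would be a coincidence if $S$ were the parent set.

**Algorithm 2: Gene identification**

*Input:* $n$ independent samples with empirical distribution $\hat p$, and a level $\delta\in(0,1)$. Let $J$ be the number of joint configurations.

1. Let $\mathcal B_n$ consist of all $q\in\Delta$ with $\max_x|q(x)-\hat p(x)|\le\sqrt{\log(2J/\delta)/(2n)}$.
2. Reject $S\subseteq V\setminus y$ if, for every $q\in\mathcal B_n$, some $i\le n$ has $\operatorname{Sig}_i(q,S)<2^{-i}\delta$.
3. Output the intersection $\hat P$ of the unrejected sets, or $\emptyset$ if all are rejected.

**Theorem 5.** *In model (6), fix any observed parent set $P$ and any positive background. Let $K$ have density at most $\rho$ with respect to $\mu_P$. With probabilities taken over $K$ and the sample,*

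$$\Pr(\hat P\subseteq P)\ge1-(1+\rho)\delta\quad\text{for every }n,$$

$$\liminf_{n\to\infty}\ \Pr\big(\kappa(p)\subseteq\hat P\subseteq P\big)\ge1-(1+\rho)\delta.$$

**Proof.** By Hoeffding's inequality, $p\in\mathcal B_n$ with probability at least $1-\delta$.

The function $K\mapsto f_i(Kb)$ is a polynomial of degree at most $d_i$. For $S=P$ and $q=p$, the supremum in (7) depends only on $b$. The Remez inequality gives $\mu_P\{K:\operatorname{Sig}_i(Kb,P)<t\}\le t$ for every $t>0$. Summing over $i$, the probability that some $\operatorname{Sig}_i(p,P)$ is below $2^{-i}\delta$ is at most $\rho\delta$. Outside these two exceptional events, $P$ is not rejected, and so $\hat P\subseteq P$.

Now fix $p$, and let $S\notin\mathcal A(y)$ in $\mathcal M(p)$. By Lemma 3(a), some $i$ has $\operatorname{Sig}_i(p,S)=0$. The supremum in (7) is continuous in $q$, so $\operatorname{Sig}_i(q,S)<2^{-i}\delta$ on a neighborhood of $p$. Almost surely $\mathcal B_n$ eventually lies in this neighborhood, and $S$ is rejected.

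There are finitely many sets $S$. Hence the probability that every unrejected set belongs to $\mathcal A(y)$ tends to one. If this holds and $P$ is unrejected, then $\kappa(p)\subseteq\hat P\subseteq P$. ∎

The core is also an upper limit. Call a procedure *$\delta$-valid* at sample size $n$ if, for every observed parent set $P'$ and every positive background, it reports a gene outside $P'$ with probability at most $\delta$ when the table is drawn from $\mu_{P'}$. Algorithm 2 is $2\delta$-valid.

**Theorem 6.** *In model (6), let the entries of the positive background $b_\theta$ be rational functions, with rational coefficients, of a parameter $\theta$ in an open subset of a Euclidean space. Let $(\theta,K)$ have a joint density. Then $\kappa(p)$ almost surely equals a fixed set $\kappa$. For every $\varepsilon>0$ there is $\delta>0$ such that, at every sample size, every $\delta$-valid procedure reports a gene outside $\kappa$ with probability at most $\varepsilon$.*

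The hypothesis covers Bayesian networks with finite-state hidden variables, tied parameters or noisy-OR tables. The procedure may be designed with knowledge of the family $b_\theta$.

**Proof.** Almost surely, the coordinates of $\theta$ and the free entries of $K$ are algebraically independent over $\mathbb Q$. At every such point, the constraints of $p$ are exactly the polynomials with rational coefficients that vanish on the whole family $Kb_\theta$. So $\mathcal M(p)$ is fixed, $(y\mid P)$ is autonomous in it, and $\kappa(p)=\kappa$ is fixed.

Write $p=K'b'$ with $K'=p(x_y\mid x_\kappa)$. Then $b'$ is a background for the parent set $\kappa$. The entries of $K'$ and $b'$ are rational functions of $(\theta,K)$.

Suppose $g(K',b')=0$ identically, for a polynomial $g$ with rational coefficients in the free entries of $K'$ and the entries of $b'$. After clearing denominators, this is a constraint of $p$. Since $(y\mid\kappa)$ is autonomous, $g(K'',b')=0$ for every table $K''$. So the $D_\kappa$ free entries of $K'$ are algebraically independent over the field $\mathbb Q(b')$. By the Jacobian criterion for algebraic independence, the generic rank of the map $(b',K')$ exceeds that of $b'$ by $D_\kappa$.

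Outside a null set, the parameter space is therefore covered by countably many charts with coordinates $(\beta,K',\gamma)$, in which $b'$ depends only on $\beta$. Let $\lambda$ be the law of $(b',K')$, and let $\nu$ be the law of $b'$. A $(\nu\otimes\mu_\kappa)$-null set has null sections for $\nu$-almost every $b'$. Fubini's theorem in each chart shows that it is $\lambda$-null. Hence $\lambda$ has a density $\psi$ with respect to $\nu\otimes\mu_\kappa$.

Let $e(p)\in[0,1]$ be the probability that the procedure reports a gene outside $\kappa$ on data from $p$. Validity with $P'=\kappa$ gives $\int e\,d(\nu\otimes\mu_\kappa)\le\delta$. For every $M>0$, it follows that

$$\int e\,d\lambda\le M\delta+\lambda(\psi>M).$$

Choose $M$ with $\lambda(\psi>M)\le\varepsilon/2$, and put $\delta=\varepsilon/(2M)$. Neither choice depends on the sample size or the procedure. ∎

## 5. Examples

### 5.1. Bayesian network models

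On the classical models, the causal pattern gives the classical answer.

**Proposition 1.** *Let $\mathcal M$ consist of all positive distributions that factorize over a DAG $G$. Then $\mathcal A(v)$ consists exactly of the parent sets of $v$ in the DAGs Markov equivalent to $G$.*

**Proof.** Equivalent DAGs define the same family, so their parent sets are autonomous.

Conversely, let $Q_i\cup B$ be listed for $v\in C_i$ in the pattern of $\mathcal M$. Nonadjacent vertices of $G$ are separated by some set. By Lemma 1(c), every member of $\Gamma_i$ is therefore a clique of $G$. The parents in $G$ of each $w\in C_i$ consist of $Q_i$ and such a clique. So the subgraph on $C_i$ has no V-structure, and its skeleton is chordal.

Maximum cardinality search (Tarjan & Yannakakis, 1984) can start with $B$ followed by $v$. It orients this skeleton without cycles or V-structures. Substituting this orientation into $G$ keeps the graph acyclic, because the components are ordered. It also keeps the skeleton and the V-structures. The new DAG is thus equivalent to $G$, and in it $v$ has parents $Q_i\cup B$. ∎

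Other patterns go beyond essential graphs. A component may be a chordless four-cycle. Alternatively, let $\Gamma_1$ consist of the proper subsets of $\{g_1,g_2,g_3\}$, with $Q_1=\emptyset$, and let all three genes point to $y$. These arrows are protected although the skeleton is complete. The missing three-way interaction plays the role of a V-structure.

### 5.2. Conflicting V-structures

The simplest conflict is $g_1\to g_2\leftarrow g_3$ together with $g_2\to g_3\leftarrow g_4$. On input $(g_2\mid g_1,g_3)$ and $(g_3\mid g_2,g_4)$, Algorithm 1 returns one component with no parents. The maximal members of its complex are $\{g_1,g_2,g_3\}$ and $\{g_2,g_3,g_4\}$.

So if both mechanisms are autonomous, none of the four arrows belongs to a core. By Lemma 1(c), neither of the two defining independences then holds throughout the family. Consequently, if a positive distribution $p$ displays either independence, at least one of the two mechanisms is not autonomous in $\mathcal M(p)$.

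Longer cycles behave in the same way. By Theorem 4(b), the mechanisms $(g_2\mid g_1)$, $(g_3\mid g_2)$ and $(g_1\mid g_3)$ on three genes generate exactly the log-linear model without three-way interaction.

### 5.3. An exact but false V-structure

Take binary genes $a,u,c$ and a binary disease $y$. Let $a$ and $u$ be uniform, and equal with probability $3/4$. Let $u$ be the only direct cause of $y$, with $k_j=\Pr(y=1\mid u=j)$. Let $c$ be an effect of the disease, with

$$\Pr(c=1\mid a,u,y)=\tfrac12+uy\,\gamma_a,\qquad\gamma_0=\tfrac14,\quad\gamma_1=\tfrac1{12}.$$

For both values of $a$ we have $\Pr(a,c=1)=1/4+k_1/32$. So $a\perp c$ for every disease table. However,

$$\Pr(c=1\mid a,y=1)=\frac12+\frac{k_1}{32\Pr(a,y=1)}$$

depends on $a$ whenever $k_0\ne k_1$. Thus $a\to y\leftarrow c$ meets Definition 3 of Cai et al. (2013) for almost every table, although $c$ is an effect of $y$.

The core gives the correct answer. The probability $\Pr(c=1\mid a,u=1)=1/2+k_1\gamma_a$ depends on $a$, so $u$ is an implicit causal node. Hence $\kappa(p)=\{u\}$ for almost every table.

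## 6. Conclusions and discussion

For strictly positive finite-state distributions, the consistency of causal directions follows from autonomy alone. The autonomous mechanisms of any family form a causal pattern, every pattern occurs, and the consequences of a list of mechanisms can be computed in polynomial time. For a disease with observed direct causes and a random table, the core consists of true causes almost surely, without faithfulness of the gene network.

The results have limits. Autonomy here allows every positive table to be substituted, and we do not treat restricted classes of mechanisms. Feedback models are not ruled out, since their structural equations need not be conditional tables. Section 4.4 does not cover hidden direct causes of the disease.

Algorithm 2 establishes what is identifiable. We make no claim about its running time, or about its power at the sample sizes of microarray studies. It remains open which small sets of constraints suffice in practice, and whether the classification extends to continuous variables.
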